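# Efficient Learning of Linear Dynamic Treatment Regimens: The Exact Minimax Regret under a Variance–Regret Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic treatment regimens are often learned by maximizing an augmented estimate of their value. Augmentation makes that estimate efficient, but it has not been known whether the selected regimen is efficient. We determine the minimax regret, including its leading constant, for learning a $K$-stage regimen with linear rules from a trial with equal randomization. The number of stages and the numbers $p_k$ of tailoring variables are fixed, and the covariate distribution is unrestricted. We assume bounded, nondegenerate outcomes, a linear optimal regimen, and uniformly consistent working value functions. We also assume that the variance of the comparison between a nearly optimal linear regimen and the optimum is at most $B$ times its regret to a power $\beta\in(0,1)$. The value $\beta=1/2$ is the cube-root case. If $q=\sum_k\lfloor p_k/2\rfloor\ge1$, the minimax expected regret is asymptotic to

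$$\left(\frac{\beta}{2-\beta}\cdot\frac{Bq\log n}{n}\right)^{1/(2-\beta)}.$$

Exact maximization of the augmented value has worst-case efficiency one half, even when the working functions are correct. We propose a learner that uses the same augmented outcomes and attains the bound without knowing $\beta$ or $B$. We also find the exact minimax regret that can be guaranteed with probability $1-n^{-t}$, for every $t>0$, when randomized regimens are allowed.

## 1 Introduction

Care for a chronic disorder involves a series of decisions, each informed by the patient's response so far. A dynamic treatment regimen (DTR) specifies one rule for each decision (Murphy, 2003). Sequential multiple assignment randomized trials (SMARTs; Murphy, 2005) provide the data from which such rules are learned. These trials are expensive, so it matters how much of their information a learning method uses.

Q-learning derives the rules from regression models. Value search maximizes a weighted estimate of the mean outcome over a class of regimens (Zhang et al., 2012, 2013), and outcome-weighted learning replaces that maximization by convex classification problems (Zhao et al., 2012, 2015). Liu et al. (2016) joined the two approaches in Augmented Multistage Outcome-Weighted Learning (AMOL), where Q-learning supplies an augmentation that reduces the variance of the weights. They argued that the least variable weights should give the least variable regimen. Their argument raises a basic question: how well can a regimen be learned, and does maximizing an efficient value estimate reach that limit?

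An answer requires a lower bound with the right constant. Such bounds exist for simple choices between treatments (Stoye, 2009; Hirano & Porter, 2009). Bennett and Kallus (2020) developed an efficiency theory for the case in which a correctly specified surrogate loss makes the rule a regular parameter. Without such a model, estimating a linear rule is a nonregular problem (Kim & Pollard, 1990). The available regret bounds then identify rates, up to constants and sometimes logarithms (Kitagawa & Tetenov, 2018; Luedtke & Chambaz, 2020; Athey & Wager, 2021; Sakaguchi, 2024). The same is true of the corresponding theory of classification (Tsybakov, 2004; Massart & Nédélec, 2006; Zhivotovskiy & Hanneke, 2018). To our knowledge, the leading constant for linear rules under a low-noise condition has not been found even for one stage.

In this paper, we obtain this constant for any fixed number of stages, under conditions (C.1)–(C.3) of Section 3. There are three contributions.

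First, we prove an efficiency bound for equally randomized trials that applies to every learning method. A stage with $p_k$ tailoring variables enters the bound through $\lfloor p_k/2\rfloor$, rather than through its number of parameters.

Second, we compute the exact worst-case regret of augmented value search. For expected regret, it needs twice as many subjects as the bound requires. The loss occurs with perfect augmentation, so it comes from the maximization step.

Third, we propose consensus learning, which attains the bound. It reweights candidate regimens according to their augmented outcomes and their agreement with the other candidates. It uses one set of working value functions for all candidates, and it keeps its rate of convergence when these functions are wrong.

Several tools come from earlier work. Exponential weights with a second-order correction are due to Audibert (2009), Koolen and van Erven (2015) and Wintenberger (2017), among others. Our contribution there is the size of the correction, which produces the exact constant. Our count of nearly optimal regimens uses the sampling argument of Clarkson and Shor (1989), and is a multistage version of shallow packing bounds (Dutta et al., 2016; Kupavskii & Zhivotovskiy, 2020). Massart and Nédélec (2006) used the ability of halfspaces to isolate small subsets to obtain logarithmic factors in lower bounds. The two-step change of measure in our lower bound follows the sphere-packing method of coding theory (see Gallager, 1968).

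Section 2 describes value search and the proposed method. Section 3 states the results, Section 4 applies them to the cube-root case, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methodologies

### 2.1 DTRs and Augmented Value Search

At stage $k=1,\dots,K$, a subject presents covariates $X_k$, receives a treatment $A_k\in\{-1,1\}$, and has a reward $R_k\in[-1,1]$. The history is $H_k=(X_1,A_1,R_1,\dots,X_k)$. The randomization probabilities $\pi_k(a,h)=\Pr(A_k=a\mid H_k=h)$ are known and at least $c_0>0$. We observe $n$ independent subjects with law $P$.

The covariates $X_k$ include a vector $Z_k\in\mathbb R^{p_k}$, $p_k\ge1$, of tailoring variables. These may repeat or transform anything observed earlier. A regimen $D=(D_1,\dots,D_K)$ is *linear* if each $D_k$ assigns treatment $1$ exactly when $\theta_{k0}+\theta_k^TZ_k>0$.

The value $\mathcal V(D)$ is the expected total reward under $D$. The regret is $\Delta(D)=\mathcal V(D^*)-\mathcal V(D)$, where $D^*$ is an optimal regimen. A distribution $\nu$ on regimens is applied by drawing a regimen for each patient, so its value and regret are averages over $\nu$. The optimal Q-functions and value functions are given by $V_{K+1}=0$ and

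$$Q_k(h,a)=E[R_k+V_{k+1}(H_{k+1})\mid H_k=h,A_k=a],\qquad V_k(h)=\max_aQ_k(h,a).$$

Let $J(D)\in\{0,\dots,K\}$ be the number of consecutive initial stages at which the subject's treatment agrees with $D$, and let

$$\rho_k(D)=\frac{I\{J(D)\ge k\}}{\prod_{j\le k}\pi_j(A_j,H_j)}.$$

Let $s_k$ be working approximations to $V_k$, with $|s_k|\le K$ and $s_{K+1}=0$. We treat them as fixed; they may come from Q-learning on separate subjects. The augmented outcome is

$$\Gamma(D)=s_1(H_1)+\sum_{k=1}^K\rho_k(D)\{R_k+s_{k+1}(H_{k+1})-s_k(H_k)\}.\tag{1}$$

This is the form of augmentation used by Liu et al. (2016, Section 2.4). Since $E[\rho_k(D)\mid H_k]=\rho_{k-1}(D)$, we have $E\Gamma(D)=\mathcal V(D)$ for any working functions. *Value search* returns a linear regimen $\widehat D_{\rm VS}$ that maximizes the sample mean of $\Gamma(D)$.

### 2.2 General Framework to Improve Value Search

Consider first a finite set $\mathcal C$ of regimens with positive initial probabilities $\nu_1$. Choose $\eta>0$ and $\eta'\ge0$. For subjects $i=1,\dots,n_1$, compute

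$$u_i(D)=\Gamma_i(D)-\int\Gamma_i\,d\nu_i,\qquad
\nu_{i+1}(D)\propto\nu_i(D)\exp\left[\eta\left\{u_i(D)-\frac{\eta-\eta'}4u_i(D)^2\right\}\right].\tag{2}$$

The output is $\bar\nu=n_1^{-1}\sum_{i=1}^{n_1}\nu_i$.

The reason for the quadratic term is the identity

$$\int\{\Gamma_i(D)-\Gamma_i(D^\circ)\}^2\,\nu_i(dD)=\int u_i^2\,d\nu_i+u_i(D^\circ)^2,\tag{3}$$

which holds for any comparator $D^\circ$. Low-noise conditions control the left side. Ordinary exponential weights pay about $\eta/2$ times the first term on the right, and make no use of the second. With $\eta'=0$, update (2) favors regimens near the current consensus. It pays about $\eta/4$ times each term, so the coefficient of the left side is halved. The parameter $\eta'$ restores this balance when a guarantee with high probability is required.

### 2.3 Consensus Learning for Linear Regimens

To apply (2), we need a finite list in which a nearly optimal regimen appears early. Put $\lambda=\eta+\eta'$ and $n_0=\lceil n/\sqrt{\log n}\rceil$. Divide the subjects into a pilot sample of size $n_0$, a validation sample of size $n_0$, and a main sample of size $n_1=n-2n_0$. Let $\widehat d(D,D')$ be the fraction of pilot subjects with $J(D)\ne J(D')$.

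*Step 1.* Take one linear regimen for each attainable vector $(J_i(D))$ on the pilot sample. Sort these regimens by decreasing pilot mean of $\Gamma(D)$.

*Step 2.* Go down the list, keeping a regimen if its $\widehat d$-distance from every regimen already kept exceeds $h=1/(n\lambda^2)$. Give the $j$th regimen kept an initial probability proportional to $1/j$.

*Step 3.* Run (2) on the main sample and return $\bar\nu$.

By Sauer's lemma, linear regimens produce at most $\prod_k(N+1)^{p_k+1}$ vectors $(J_i(D))$ on any $N$ subjects. The list therefore has polynomial length in $n$.

### 2.4 Data-Driven Tuning

For expected regret, take $\eta'=0$. Carry out Steps 1–3 for every $\lambda\in[1/n,1]$ of the form $(1+1/\log n)^{-j}$, with $j$ an integer. Select the output with the largest validation mean of $\int\Gamma\,d\bar\nu$. Finally, draw one regimen from the selected distribution and call it $\widehat D_{\rm CL}$. This is an ordinary linear regimen, and the draw does not change the expected regret.

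## 3 Theoretical Results

Let $\varepsilon_k=R_k+V_{k+1}(H_{k+1})-Q_k(H_k,A_k)$ be the noise at stage $k$, and define

$$v(D)=\sum_{k=1}^KE\left[\{\rho_k(D)-\rho_k(D^*)\}^2\varepsilon_k^2\right].$$

This is the variance due to noise in the comparison of $D$ with $D^*$ under perfect augmentation. It does not depend on the working functions.

**Definition 3.1 (Variance–regret condition $(\beta,B)$).** Let $0<\beta<1$ and $B>0$. The law $P$ satisfies VR$(\beta,B)$ if a linear regimen $D^*$ maximizes $\mathcal V$ over all regimens, and

$$v(D)\le B\Delta(D)^\beta\quad\text{for every linear }D\text{ with }\Delta(D)\le1/4.$$

This is a Bernstein condition in the sense of Tsybakov (2004) and Bartlett and Mendelson (2006). In cube-root problems, the variance grows linearly and the regret grows quadratically with the displacement of the rule, which gives $\beta=1/2$.

Our first theorem is the finite-sample inequality behind the method.

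**Theorem 3.2.** *Run (2) with $\lambda=\eta+\eta'\le1$, and fix $D^\circ\in\mathcal C$. There is a constant $C$, depending only on $K$ and $c_0$, for which*

$$\Xi=\mathcal V(D^\circ)-\mathcal V(\bar\nu)-\frac{\log\{1/\nu_1(D^\circ)\}}{n_1\eta}-\frac\lambda4(1+C\lambda)\int E\{\Gamma(D)-\Gamma(D^\circ)\}^2\,\bar\nu(dD)$$

*has the following properties. If $\eta'=0$, then $E\Xi\le0$. If $\eta'>0$, then $\Pr\{\Xi>\log(1/\delta)/(n_1\eta')\}\le\delta$ for every $\delta\in(0,1)$.*

Next we define the minimax problem. Fix $K$, the $p_k$, $c_0$, $\beta$, $B$ and $\sigma_0^2\in(0,3/4]$. Fix also a sequence $\zeta_n\to0$ with $\zeta_n\ge1/\log n$. Let $\mathcal P_n$ contain all pairs $(P,s)$ as in Section 2.1 such that

(C.1) $P$ satisfies VR$(\beta,B)$;

(C.2) $\mathrm{Var}(R_K\mid H_K,A_K)\ge\sigma_0^2$;

(C.3) $\max_k\|s_k-V_k\|_\infty\le\zeta_n$.

Let $\mathcal P_n^{\rm eq}$ be the subclass with $\pi_k\equiv1/2$. A learner receives the data, the randomization probabilities and $s$. It may return any regimen, including a nonlinear or randomized one. We measure its risk by

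$$\mathcal R_{n,0}(\widehat D)=E\Delta(\widehat D),\qquad
\mathcal R_{n,t}(\widehat D)=\inf\left\{x:\Pr\{\Delta(\widehat D)>x\}\le n^{-t}\right\}\quad(t>0).$$

Define

$$q=\sum_{k=1}^K\left\lfloor\frac{p_k}2\right\rfloor,\qquad\gamma=\frac{q\beta}{2-\beta},\qquad r_n(x)=\left(\frac{Bx\log n}n\right)^{1/(2-\beta)}.$$

We assume $q\ge1$ throughout, and hold $t\ge0$ fixed as $n\to\infty$.

**Theorem 3.3 (Efficiency bound).** *With the infimum taken over all learners,*

$$\inf_{\widehat D}\ \sup_{\mathcal P_n^{\rm eq}}\mathcal R_{n,t}(\widehat D)\ge\{1-o(1)\}\,r_n\big((\sqrt\gamma+\sqrt t)^2\big).$$

The bound applies to Q-learning, AMOL and any other use of the trial data. The next theorem shows that it is attained.

**Theorem 3.4 (Attainment).**

*(a) Let $r=r_n((\sqrt\gamma+\sqrt t)^2)$, and run Steps 1–3 with*

$$\lambda=\{1+o(1)\}\frac{2r^{1-\beta}}B,\qquad\eta=\frac{\lambda\sqrt\gamma}{\sqrt\gamma+\sqrt t},\qquad\eta'=\frac{\lambda\sqrt t}{\sqrt\gamma+\sqrt t}.$$

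*Then $\sup_{\mathcal P_n}\mathcal R_{n,t}(\bar\nu)\le\{1+o(1)\}r$.*

*(b) The learner of Section 2.4, which uses neither $\beta$ nor $B$, satisfies*

$$\sup_{\mathcal P_n}E\Delta(\widehat D_{\rm CL})\le\{1+o(1)\}\,r_n(\gamma).$$

*(c) Drop (C.1)–(C.3), and measure regret against a best linear regimen $D^*$. The bounds in (a) and (b) hold uniformly over the pairs $(P,s)$ for which*

$$\Pr\{J(D)\ne J(D^*)\}\le B_0\Delta(D)^\beta,\qquad E\{\Gamma(D)-\Gamma(D^*)\}^2\le B\Delta(D)^\beta$$

*for all linear $D$ with $\Delta(D)\le1/4$. Here $B_0$ is any fixed constant.*

Part (c) describes the effect of misspecification. Under (C.1) and (C.2), its first inequality holds by (A.3) below. Since $\Gamma(D)-\Gamma(D^*)$ is bounded and vanishes when $J(D)=J(D^*)$, the second then holds for arbitrary working functions, with a possibly larger $B$. A wrong Q-learning model therefore affects the constant but not the rate.

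Our last theorem gives the exact worst-case risk of value search.

**Theorem 3.5 (Value search).** *For any way of breaking ties,*

$$\sup_{\mathcal P_n}\mathcal R_{n,t}(\widehat D_{\rm VS})=\{1+o(1)\}\,r_n\big(2(\gamma+t)\big).$$

*The supremum is asymptotically attained by pairs in $\mathcal P_n^{\rm eq}$ with $s_k=V_k$ for every $k$.*

The limiting ratio of the sample sizes needed by an efficient learner and by value search is thus

$$\frac{(\sqrt\gamma+\sqrt t)^2}{2(\gamma+t)}.\tag{4}$$

For expected regret this ratio is $1/2$, whatever the number of stages, the dimensions and $\beta$. It equals one only at $t=\gamma$, which is also the only case in which the quadratic term in (2) vanishes.

## 4 Application to the Cube-Root Case

Consider an equally randomized trial with a linear optimal regimen and $\mathrm{Var}(\varepsilon_k\mid H_k,A_k)\le\sigma_k^2$. Let $e(D)$ be the probability that a patient managed by $D^*$ reaches a decision at which $D$ disagrees. Then $E\{\rho_k(D)-\rho_k(D^*)\}^2\le2^{k+1}e(D)$. If $e(D)\le B_1\Delta(D)^{1/2}$ for all linear $D$, condition (C.1) holds with

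$$\beta=\frac12,\qquad B=B_1\sum_k2^{k+1}\sigma_k^2.$$

For $\beta=1/2$, the minimax expected regret and the worst-case expected regret of value search are asymptotic to

$$\left(\frac{Bq\log n}{3n}\right)^{2/3}\qquad\text{and}\qquad\left(\frac{2Bq\log n}{3n}\right)^{2/3},$$

respectively. The second is about 59% larger. For example, a two-stage trial with four tailoring variables at the first stage and six at the second has $q=5$. Adding one variable at each stage leaves both expressions unchanged, provided that $B$ stays the same.

## 5 Discussion

These results separate two parts of hybrid learning. The augmentation used by Liu et al. (2016) is enough to reach the efficiency bound, and no regression specific to each candidate regimen is needed. Maximizing the augmented value does not reach the bound for expected regret.

The comparison concerns the worst case over covariate distributions. Our least favorable distributions are discrete and depend on $n$, and we make no claim of improvement at every fixed law. Condition (C.1) constrains only linear regimens. Under the stronger margin condition on the whole distribution of the treatment effect, the logarithmic factor is absent in the single-stage problem (Kitagawa & Tetenov, 2018), and our results do not give the constant.

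Our remainder bounds vanish only at logarithmic speed, and we have not studied finite-sample performance numerically. Like exact value search, Step 1 is practical only in low dimensions. Theorem 3.5 concerns the exact maximizer and does not determine the risk of a hinge-loss relaxation such as AMOL. The cases $\beta\in\{0,1\}$ and $q=0$ remain open.

## APPENDIX

Constants $C$ may change between occurrences and depend only on the fixed parameters. All $o(\cdot)$ terms are uniform over the class under consideration. We write $\|\cdot\|$ for the $L_2(P)$ norm, $q_k=\lfloor p_k/2\rfloor$ and $p=\sum_kp_k$.

### Proof of Theorem 3.2

Put $b=(\eta-\eta')/4$, so that

$$\eta/2-b=b+\eta'/2=\lambda/4.$$

Write $u_i^\circ=u_i(D^\circ)$, $T_i=\int u_i^2\,d\nu_i$ and $S_i=T_i+(u_i^\circ)^2$. The $u_i$ are bounded, and $\int u_i\,d\nu_i=0$. For bounded $x$ we have $e^x\le1+x+x^2/2+C|x|^3$. Hence

$$\frac1\eta\log\int e^{\eta(u_i-bu_i^2)}\,d\nu_i\le\left(\frac\eta2-b+C_1\lambda^2\right)T_i=\left(\frac\lambda4+C_1\lambda^2\right)T_i.$$

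Define $Y_i=u_i^\circ-b(u_i^\circ)^2-(\lambda/4+C_1\lambda^2)T_i$. Then $\log\nu_{i+1}(D^\circ)-\log\nu_i(D^\circ)\ge\eta Y_i$. Since $\nu_{n_1+1}(D^\circ)\le1$,

$$\sum_iY_i\le\eta^{-1}\log\{1/\nu_1(D^\circ)\}.\tag{A.1}$$

Let $E_i$ denote expectation given the first $i-1$ subjects. For a sufficiently large $C_2\ge C_1$, put

$$a_i=E_i\left[u_i^\circ-(\lambda/4+C_2\lambda^2)S_i\right].$$

We have $E_iu_i^\circ=\mathcal V(D^\circ)-\mathcal V(\nu_i)$. With $C=4C_2$ in the theorem, (3) and (A.1) give $n_1\Xi\le\sum_i(a_i-Y_i)$.

If $\eta'=0$, then $b=\lambda/4$ and $a_i\le E_iY_i$, which proves the first claim.

If $\eta'>0$, note that $|Y_i-u_i^\circ|\le C\lambda S_i$, and so $Y_i^2\le(u_i^\circ)^2+C\lambda S_i$. Therefore

$$E_ie^{-\eta'Y_i}\le1-\eta'E_i\left[Y_i-\frac{\eta'}2(u_i^\circ)^2-C\lambda^2S_i\right]\le e^{-\eta'a_i}.$$

Iterated conditioning gives $E\exp\{\eta'\sum_i(a_i-Y_i)\}\le1$. Markov's inequality proves the second claim. ∎

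### Proof of Theorem 3.3

*A family of trials.* Let $\pi_k\equiv1/2$ and $\kappa=2^{K+1}$. Take a small mass $m$, to be chosen below, and put $N=\lfloor1/(m\log n)\rfloor$.

Each subject has a type that is recorded at baseline. For each stage $k$ there are types $(k,i)$, $1\le i\le2q_kN$, each of probability $m$. We call $(k,i)$ a *candidate* if $i$ is odd and a *separator* if $i$ is even. Divide the candidates of stage $k$ into $q_k$ groups of size $N$, giving $q$ groups in all. The remaining probability, $1-o(1)$, goes to a background type.

Type $(k,i)$ has $Z_k=(i,i^2,\dots,i^{p_k})$, and all its other tailoring vectors are zero. The background type has all tailoring vectors zero. There are no further covariates. We say that a subject is *treated* at a stage if the treatment there is $1$.

Set $R_1=\dots=R_{K-1}=0$ and $R_K\in\{-1,1\}$. Each candidate $c$ has an effect $\tau_c=o(1)$. The mean of $R_K$ is as follows.

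| Type and treatment sequence | Mean |
|---|---|
| Candidate $c$, treated at its own stage only | $\tau_c/2$ |
| Candidate $c$, never treated | $-\tau_c/2$ |
| Separator or background, never treated | $0$ |
| All other cases | $-1/2$ |

Condition (C.2) holds. A linear rule at stage $k$ is the sign of a polynomial in $i$ of degree at most $p_k$. Any set $F$ of at most $q_k$ candidate positions is exactly the treated set of the polynomial $\frac12-\prod_{j\in F}(i-j)^2$. Suppose that each group has at most one positive effect. Then the regimen $D^*$ that treats exactly the candidates with positive effects is linear and optimal.

Now let $D$ be linear with $\Delta(D)\le1/4$. For large $n$ it does not treat the zero vector at any stage, because of the background type. It therefore treats each type at most at that type's own stage. Only $\varepsilon_K$ is nonzero, so

$$v(D)\le\kappa m\times\#\{\text{types on which }D\text{ and }D^*\text{ differ}\}.\tag{A.2}$$

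A treated candidate with two untreated neighbors requires two sign changes of the polynomial. Thus, if $D$ treats no separator, it treats at most $q_k$ candidates at stage $k$.

If $D$ treats $S\ge1$ separators, it treats at most $q+2S$ candidates. It then differs from $D^*$ on at most $5qS$ types, while $\Delta(D)\ge Sm/2$. Hence, for large $n$,

$$v(D)\le C\min\{\Delta(D),Nm\}\le C(Nm)^{1-\beta}\Delta(D)^\beta\le B\Delta(D)^\beta.$$

To verify (C.1), it is therefore enough to consider regimens that treat no separator.

*The hypotheses.* Fix $\omega\in(0,1)$ and set

$$r=r_n\big((1-\omega)^4(\sqrt\gamma+\sqrt t)^2\big),\qquad m=\frac{Br^\beta}{2q\kappa},\qquad a=\frac r{qm}.$$

Then $a\to0$ at a polynomial rate, and $q\log N=\{\gamma+o(1)\}\log n$. An index $j\in\{1,\dots,N\}^q$ selects one candidate in each group. Under $P_j$, the selected candidates have effect $a$ and all others have effect $-\omega a$.

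Suppose that $D$ treats no separator and misses $l\le q$ selected candidates. It then treats at most $l$ other candidates. Thus $\Delta(D)\ge rl/q$, and (A.2) gives

$$v(D)\le2\kappa ml=Br^\beta l/q\le B\Delta(D)^\beta.$$

This proves (C.1). For every $j$, let $s$ be the value functions of the trial with all $\tau_c=0$. They are within $a/2$ of the true value functions, so (C.3) holds for large $n$.

*Reduction to a list.* For the learned regimen, let $x_c$ be the probability that candidate $c$ is treated at its own stage only. Under $P_j$,

$$\Delta(\widehat D)\ge\frac rq\left\{\sum_{c\text{ selected}}(1-x_c)+\omega\sum_{c\text{ not selected}}x_c\right\}.$$

Let $\mathcal L=\{c:x_c\ge\omega\}$ if $\sum_cx_c\le2q/\omega$, and let $\mathcal L$ be empty otherwise. Then $|\mathcal L|\le2q/\omega^2$. If $\Delta(\widehat D)\le(1-\omega)r$, the display shows that $\sum_cx_c\le2q/\omega$ and that some selected candidate has $x_c\ge\omega$. Hence the event $F_j$ that $\mathcal L$ contains no selected candidate implies $\Delta(\widehat D)>(1-\omega)r$.

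*Two changes of measure.* Changing one effect by $w$ shifts an outcome mean by $\pm w/2$ on an event of probability $2^{1-K}m$. All the means involved tend to zero. The log likelihood ratio of the whole sample, under the law in its numerator, therefore has mean $\{1+o(1)\}\mathcal I(w)$ and variance $O\{\mathcal I(w)\}$, where

$$\mathcal I(w)=\frac{nmw^2}{2\kappa}.$$

Changing $q$ effects multiplies the mean and the variance bound by $q$. Our choices give $q\mathcal I(a)=nr^{2-\beta}/B$. Put $w=(1+\omega)a$ and $w'=w\sqrt\gamma/(\sqrt\gamma+\sqrt t)$. Then

$$q\mathcal I(w')\le(1-\omega)^2\gamma\log n,\qquad q\mathcal I(w-w')\le(1-\omega)^2t\log n.$$

Let $P_j'$ be obtained from $P_j$ by changing the selected effects to $-\omega a+w'$. Let $P'_{j,g}$ further change the selected effect in group $g$ to $-\omega a$. We use the same symbols for the laws of the sample together with the learner's randomization.

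By Chebyshev's inequality, $dP_j'/dP'_{j,g}\le N^{1-\omega}$ with $P_j'$-probability $1-o(1)$. Writing $j_g$ for the candidate selected in group $g$, we obtain

$$P_j'(j_g\in\mathcal L)\le o(1)+N^{1-\omega}P'_{j,g}(j_g\in\mathcal L).$$

The law $P'_{j,g}$ does not depend on $j_g$. Averaged over $j_g$, the last probability is therefore at most $2q/(\omega^2N)$. It follows that the average of $P_j'(F_j)$ over $j$ tends to one.

If $t=0$, then $P_j'=P_j$, and the expected regret is at least $\{1-o(1)\}(1-\omega)r$ for some $j$.

If $t>0$, Chebyshev's inequality gives $dP_j'/dP_j\le n^{(1-\omega)t}$ with $P_j'$-probability $1-o(1)$. For some $j$ and all large $n$,

$$P_j(F_j)\ge\{1-o(1)\}n^{-(1-\omega)t}>n^{-t}.$$

Thus $\mathcal R_{n,t}(\widehat D)\ge(1-\omega)r$ under that law. Letting $\omega\downarrow0$ completes the proof. ∎

### Three lemmas for the upper bounds

For a probability measure $\mu$ on subject records, define the pseudometric $d_\mu(D,D')=\mu\{J(D)\ne J(D')\}$. Write $d=d_P$, and let $L(y)=1-\beta+\beta y$.

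**Lemma A.1.** *Under (C.1)–(C.3), or under the conditions of Theorem 3.4(c), every linear $D$ satisfies*

$$d(D,D^*)\le C\Delta(D)^\beta,\qquad\|\Gamma(D)-\Gamma(D^*)\|^2\le C\Delta(D)^\beta.\tag{A.3}$$

*Moreover, for any positive sequence $r\to0$, uniformly over linear $D$,*

$$\|\Gamma(D)-\Gamma(D^*)\|^2\le\{B+o(1)\}\,r^\beta L\{\Delta(D)/r\}.\tag{A.4}$$

*Proof.* Assume (C.1)–(C.3), and write $\rho_k=\rho_k(D)$ and $\rho_k^*=\rho_k(D^*)$. The differences $\rho_k-\rho_k^*$ form a martingale, and each is either zero or at least one in absolute value. By (C.2),

$$d(D,D^*)\le\sum_kE|\rho_k-\rho_k^*|\le KE(\rho_K-\rho_K^*)^2\le Kv(D)/\sigma_0^2.$$

This proves the first part of (A.3), which is trivial when $\Delta(D)>1/4$. The second part follows from

$$|\Gamma(D)-\Gamma(D')|\le CI\{J(D)\ne J(D')\}.\tag{A.5}$$

Condition (C.3) has not been used so far.

Let $g_k=V_k(H_k)-Q_k(H_k,A_k)\ge0$. Taking expectations in (1) with $s=V$ gives $\Delta(D)=\sum_kE\rho_kg_k$. In particular, $\rho_k^*g_k=0$ almost surely. By (C.3), there are $e_k$ with $|e_k|\le2\zeta_n$ such that

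$$\Gamma(D)-\Gamma(D^*)=\sum_k(\rho_k-\rho_k^*)\varepsilon_k+\sum_k(\rho_k-\rho_k^*)e_k-\sum_k\rho_kg_k.$$

The first sum has orthogonal terms, so its squared norm is $v(D)$. The second has norm at most $C\zeta_nd(D,D^*)^{1/2}$. The third is bounded and nonnegative with mean $\Delta(D)$, so its squared norm is at most $C\Delta(D)$. Hence

$$\|\Gamma(D)-\Gamma(D^*)\|\le\{\sqrt B+o(1)\}\Delta(D)^{\beta/2}+C\Delta(D)^{1/2}.$$

Enlarging $C$ covers $\Delta(D)>1/4$. This inequality and (A.3) are immediate under the conditions of Theorem 3.4(c). Finally, (A.4) follows from $y^\beta\le L(y)$, $y\le L(y)/\beta$ and $r^{1/2}=o(r^{\beta/2})$. ∎

**Lemma A.2.** *Let $0<h\le\ell\le1$. Suppose that $M$ linear regimens have pairwise $d_\mu$-distances greater than $h$, and all lie within distance $\ell$ of $D^*$. Then*

$$M\le Ch^{-q}(\ell/h)^p(\log2M)^{p+q}.$$

*In particular, if $h\ge1/n$ and $\ell/h$ is at most a fixed power of $\log n$, then $\log M\le q\log(1/h)+O(\log\log n)$.*

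*Proof.* We first show that, for $N$ points in $\mathbb R^{p_k}$ and any $y\in\{-1,1\}^N$, the number of linear labelings within Hamming distance $b$ of $y$ is at most

$$CN^{q_k}(b+2)^{p_k}.\tag{A.6}$$

This is clear if $N\le p_k$, so assume $N>p_k$. Each labeling can be realized with no point on the boundary, and so survives small perturbations of the points. We may therefore assume that any $p_k+1$ of the vectors $\tilde z_i=(1,z_i)$ are linearly independent.

The coefficients that realize a labeling form an open cone. Its closure is pointed and has an extreme ray, which lies on exactly $p_k$ of the hyperplanes $\theta^T\tilde z_i=0$. The ray determines the labeling up to $2^{p_k}$ choices. It violates at most $b$ of the constraints $y_i\theta^T\tilde z_i\ge0$.

To count such rays, retain each constraint independently with probability $1/(b+2)$. Say that a ray survives if its $p_k$ defining constraints are retained and none of its violated constraints is. Each ray survives with probability at least $e^{-1}(b+2)^{-p_k}$.

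If at most $p_k$ constraints are retained, at most two rays survive. Otherwise the retained constraints define a pointed cone, and every surviving ray is an extreme ray of it. A cross-section of this cone is a polytope of dimension at most $p_k$ with at most $N$ facets. By the upper bound theorem (McMullen, 1970), such a polytope has at most $CN^{\lfloor p_k/2\rfloor}$ vertices. Taking expectations proves (A.6).

Next consider $N$ subjects, and the vectors $(J_i(D))$ that differ from $(J_i(D^*))$ in at most $b$ places. Such a vector is determined by the nested sets $U_k=\{i:J_i(D)\ge k-1\}$. If $i\in U_k$ and $D_k(H_{ik})\ne D_k^*(H_{ik})$, then $J_i(D)\ne J_i(D^*)$. Indeed, either the subject has already left $D^*$, or exactly one of the two regimens agrees with the treatment at stage $k$. Given $U_k$, the number of possibilities for $U_{k+1}$ is thus bounded by (A.6). There are at most $CN^q(b+2)^p$ vectors in all.

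Finally, draw $N=\lceil2\log(2M)/h\rceil$ independent subjects from $\mu$. The $M$ regimens give distinct vectors with probability at least $1-M^2e^{-Nh}/2\ge7/8$. By two applications of Markov's inequality, with probability at least $1/2$ at least half of them differ from $D^*$ in at most $4N\ell$ places. Both events occur for some sample, so $M/2\le CN^q(4N\ell+2)^p$. This is the first assertion. Under the further conditions it implies $\log M=O(\log n)$, and the second assertion follows. ∎

**Lemma A.3.** *Let $\mathbb P$ be the empirical measure of $n'$ subjects, where $n_0\le n'\le n$. Put $\widehat d=d_{\mathbb P}$ and $\xi=(\log n)/n'$. For large $n$, with probability at least $1-n^{-t-1}$, all linear $D,D'$ satisfy*

$$|(\mathbb P-P)\{\Gamma(D)-\Gamma(D')\}|\le C\sqrt{\widehat d(D,D')\xi}+C\xi,\qquad\widehat d(D,D')\le2d(D,D')+C\xi.\tag{A.7}$$

*On this event, if (A.3) holds and $\mathbb P\Gamma(D)\ge\mathbb P\Gamma(D^*)$, then*

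$$\Delta(D)\le C\xi^{1/(2-\beta)},\qquad\widehat d(D,D^*)\le C\xi^{\beta/(2-\beta)}.\tag{A.8}$$

*Proof.* We use the following consequence of Maurer and Pontil (2009, Theorem 6). Suppose that a class of $[0,1]$-valued functions produces at most $M$ vectors on any $2n'$ points, and that $n'\ge16$. With probability at least $1-\delta$, every function in the class satisfies

$$(P-\mathbb P)f\le\sqrt{\frac{18\widehat\sigma^2(f)\log(10M/\delta)}{n'}}+\frac{15\log(10M/\delta)}{n'-1},$$

where $\widehat\sigma^2(f)$ is the sample variance.

Apply this, after rescaling, to $\pm\{\Gamma(D)-\Gamma(D')\}$ and $\pm I\{J(D)\ne J(D')\}$. These functions depend on the regimens only through $J(D)$ and $J(D')$, so $\log M=O(\log n)$. By (A.5), their sample variances are at most $C\widehat d(D,D')$. This gives (A.7).

If $\mathbb P\Gamma(D)\ge\mathbb P\Gamma(D^*)$, then $\Delta(D)\le(\mathbb P-P)\{\Gamma(D)-\Gamma(D^*)\}$. By (A.3) and (A.7), $\Delta(D)\le C\sqrt{\Delta(D)^\beta\xi}+C\xi$. Both parts of (A.8) follow. ∎

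### Proof of Theorem 3.4

The proof uses (C.1)–(C.3) only through Lemma A.1, so it also establishes part (c).

*Part (a).* Apply Lemma A.3 to the pilot sample, and condition on a pilot sample that satisfies (A.7). Here

$$\xi\asymp\frac{(\log n)^{3/2}}n,\qquad h=\frac1{n\lambda^2}\asymp\frac{r^\beta}{\log n}.$$

By Steps 1 and 2, some kept regimen $D^\circ$ has $\widehat d(D^\circ,D^*)\le h$ and pilot mean at least that of $D^*$. By (A.7),

$$\Delta(D^\circ)\le C\sqrt{h\xi}+C\xi=o(r).\tag{A.9}$$

The regimens kept up to and including $D^\circ$ satisfy (A.8), and their pairwise $\widehat d$-distances exceed $h$. By Lemma A.2, the logarithm of their number is at most $q\log(1/h)+O(\log\log n)$. The list has polynomial length, so the normalizing constant of $\nu_1$ is $O(\log n)$. Hence

$$\log\{1/\nu_1(D^\circ)\}\le\{\gamma+o(1)\}\log n.\tag{A.10}$$

By (A.3) and (A.9), $\|\Gamma(D^\circ)-\Gamma(D^*)\|=o(r^{\beta/2})$. Since $L\ge1-\beta$, inequality (A.4) remains true with $\Gamma(D^\circ)$ in place of $\Gamma(D^*)$. Put $y=\Delta(\bar\nu)/r$. As $L$ is affine,

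$$\frac\lambda4(1+C\lambda)\int\|\Gamma(D)-\Gamma(D^\circ)\|^2\,\bar\nu(dD)\le\{1+o(1)\}\frac r2L(y).\tag{A.11}$$

Suppose that $t>0$, and take $\delta=n^{-t}/2$ in Theorem 3.2. By (A.10) and the choice of $\eta$ and $\eta'$,

$$\frac{\log\{1/\nu_1(D^\circ)\}}{n_1\eta}+\frac{\log(1/\delta)}{n_1\eta'}\le\{1+o(1)\}\frac{(\sqrt\gamma+\sqrt t)^2\log n}{n\lambda}=\{1+o(1)\}\frac r2.$$

Together with (A.9) and (A.11), this shows that

$$y\le\frac12+\frac{1+o(1)}2L(y)+o(1)\tag{A.12}$$

with conditional probability at least $1-\delta$. Since $L(1)=1$ and $L$ has slope $\beta<1$, we obtain $y\le1+o(1)$. The total failure probability is at most $n^{-t}/2+n^{-t-1}\le n^{-t}$.

If $t=0$, the first claim of Theorem 3.2 gives (A.12) with $y$ replaced by its conditional expectation. Pilot samples that violate (A.7) contribute $O(1/n)=o(r)$ to the expected regret.

*Part (b).* Let $r=r_n(\gamma)$. The grid has $G=O(\log^2n)$ points. For large $n$ it contains a point $\lambda^*$ that meets the requirement of part (a).

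Condition on the pilot and main samples. For each grid point, put $\Delta_\lambda=\Delta(\bar\nu_\lambda)$ and $f_\lambda=\int\Gamma\,d\bar\nu_\lambda-\Gamma(D^*)$. By (A.3) and Jensen's inequality, $\|f_\lambda\|^2\le C\Delta_\lambda^\beta$.

Fix $\omega\in(0,1)$. For $x>0$, put $z=\{x+\log(2G)\}/n_0$. Bernstein's inequality, a union bound and Young's inequality show that, with probability at least $1-e^{-x}$, the validation sample satisfies

$$|(\mathbb P-P)f_\lambda|\le C\sqrt{\Delta_\lambda^\beta z}+Cz\le\omega\Delta_\lambda+C_\omega\{z^{1/(2-\beta)}+z\}$$

at every grid point. The selected point $\widehat\lambda$ then obeys

$$(1-\omega)\Delta_{\widehat\lambda}\le(1+\omega)\Delta_{\lambda^*}+2C_\omega\{z^{1/(2-\beta)}+z\}.$$

Integrating this tail bound and using part (a) gives

$$E\Delta(\widehat D_{\rm CL})\le\frac{1+\omega}{1-\omega}\{1+o(1)\}r+C_\omega\left(\frac{\log\log n}{n_0}\right)^{1/(2-\beta)}.$$

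The last term is $o(r)$. Letting $\omega\downarrow0$ completes the proof. ∎

### Proof of Theorem 3.5

*Upper bound.* Put $r=r_n(2(\gamma+t))$ and $h=r^\beta/\log n$. Apply Lemma A.3 to the full sample. On its event, $\Delta(\widehat D_{\rm VS})\le Cr$ and $d(\widehat D_{\rm VS},D^*)\le Cr^\beta$.

Choose a maximal set $\mathcal N$ of linear regimens in this $d$-ball with pairwise distances greater than $h$. It does not depend on the data, and Lemma A.2 gives $\log|\mathcal N|\le\{\gamma+o(1)\}\log n$. Let $x=\log|\mathcal N|+t\log n+\log\log n$. By Bernstein's inequality, with probability at least $1-n^{-t}/\log n$, every $D'\in\mathcal N$ satisfies

$$(\mathbb P-P)\{\Gamma(D')-\Gamma(D^*)\}\le\|\Gamma(D')-\Gamma(D^*)\|\sqrt{2x/n}+Cx/n.\tag{A.13}$$

Take $D'\in\mathcal N$ within distance $h$ of $\widehat D_{\rm VS}$. By (A.7), replacing $D'$ by $\widehat D_{\rm VS}$ changes the left side by $o(r)$. By (A.5), it changes the norm on the right by $o(r^{\beta/2})$. Also, $2x/n\le\{1+o(1)\}r^{2-\beta}/B$. With $y=\Delta(\widehat D_{\rm VS})/r$, inequality (A.4) now gives

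$$y\le\{1+o(1)\}\sqrt{L(y)}+o(1).$$

Since $\sqrt L\le(1+L)/2$, this implies (A.12), and hence $y\le1+o(1)$. This proves the bound for $t>0$. For $t=0$, failure of (A.13) contributes $O(r/\log n)$ to the expected regret, and failure of (A.7) contributes $O(1/n)$.

*Lower bound.* Use the family of trials from the proof of Theorem 3.3. Fix $\omega\in(0,1)$ and set

$$r=r_n\big(2(1-\omega)(\gamma+t)\big),\qquad m=\frac{Br^\beta}{q\kappa},\qquad a=\frac r{qm}.$$

Give every candidate the effect $-a$, and take $s_k=V_k$. The optimal regimen never treats. A regimen that treats only $l\le q$ candidates has regret $rl/q$. By (A.2), it has $v(D)\le Br^\beta l/q\le B\Delta(D)^\beta$. Thus $(P,s)\in\mathcal P_n^{\rm eq}$ for large $n$. We also have

$$q\mathcal I(a)=(1-\omega)(\gamma+t)\log n,\qquad q\log N=\{\gamma+o(1)\}\log n.$$

For a candidate $c$ of stage $k$, let $\mathcal E_c$ be the set of its subjects who were untreated at all stages other than $k$. Let $n_c$ be the number of its subjects who were first treated at stage $k$. Adding $c$ to the set of treated candidates changes $\sum_i\Gamma_i$ by

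$$W_c=2^K\sum_{i\in\mathcal E_c}(A_{ik}R_{iK}+a/2)-2^kan_c.$$

Because $nm$ grows as a positive power of $n$, Chernoff's bound shows that, with probability tending to one and uniformly in $c$,

$$|\mathcal E_c|=\{1+o(1)\}2^{1-K}nm,\qquad2^kn_c=\{1+o(1)\}nm.$$

Condition on types and treatments with this property. The $W_c$ are then independent. The variables $A_{ik}R_{iK}$, $i\in\mathcal E_c$, are independent signs with mean $-a/2$. The event $W_c>0$ asks a binomial variable to exceed its mean by $\{1+o(1)\}\sqrt{2\mathcal I(a)}$ standard deviations. This deviation is of order $\sqrt{\log n}$, the number of trials is polynomial in $n$, and the success probability tends to $1/2$. Stirling's formula therefore gives

$$\Pr(W_c>0)=\exp[-\{1+o(1)\}\mathcal I(a)].$$

Consequently,

$$N\Pr(W_c>0)=n^{\{\omega\gamma-(1-\omega)t\}/q+o(1)}.$$

Let $F$ be the event that every group contains a candidate with $W_c>0$. If $t=0$, then $\Pr(F)\to1$. If $t>0$, the inequality $1-(1-z)^N\ge\frac12\min(1,Nz)$ gives $\Pr(F)>n^{-t}$ for large $n$.

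Finally, consider a linear regimen with regret below $r$. Since $m/2>r$ for large $n$, it treats neither the background type nor a separator. It also treats fewer than $q$ candidates, so at some stage $k$ it treats fewer than $q_k$. One group of that stage then has no treated candidate. On $F$, we can add a candidate with $W_c>0$ from that group. The new regimen is linear and has a strictly larger empirical value.

Thus every empirical maximizer has regret at least $r$ on $F$. Letting $\omega\downarrow0$ completes the proof. ∎

## References

Athey, S., & Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89, 133–161.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 37, 1591–1646.

Bartlett, P. L., & Mendelson, S. (2006). Empirical minimization. *Probability Theory and Related Fields*, 135, 311–334.

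Bennett, A., & Kallus, N. (2020). Efficient policy learning from surrogate-loss classification reductions. arXiv:2002.05153.

Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

Dutta, K., Ezra, E., & Ghosh, A. (2016). Two proofs for shallow packings. *Discrete & Computational Geometry*, 56, 910–939.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Hirano, K., & Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77, 1683–1701.

Kim, J., & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18, 191–219.

Kitagawa, T., & Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 591–616.

Koolen, W. M., & van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *Conference on Learning Theory*.

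Kupavskii, A., & Zhivotovskiy, N. (2020). When are epsilon-nets small? *Journal of Computer and System Sciences*, 110, 22–36.

Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., & Zeng, D. (2016). Robust hybrid learning for estimating personalized dynamic treatment regimens. arXiv:1611.02314.

Luedtke, A., & Chambaz, A. (2020). Performance guarantees for policy learning. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2162–2188.

Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34, 2326–2366.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 179–184.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B*, 65, 331–355.

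Murphy, S. A. (2005). An experimental design for the development of adaptive treatment strategies. *Statistics in Medicine*, 24, 1455–1481.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151, 70–81.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32, 135–166.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning*, 106, 119–141.

Zhang, B., Tsiatis, A. A., Laber, E. B., & Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, 68, 1010–1018.

Zhang, B., Tsiatis, A. A., Laber, E. B., & Davidian, M. (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. *Biometrika*, 100, 681–694.

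Zhao, Y., Zeng, D., Laber, E. B., & Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *Journal of the American Statistical Association*, 110, 583–598.

Zhao, Y., Zeng, D., Rush, A. J., & Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107, 1106–1118.

Zhivotovskiy, N., & Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 27–49.
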